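# Metric Regularity Implies Strong Metric Regularity for Square Fischer–Burmeister Systems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metric regularity is a Lipschitzian error bound that holds uniformly for all nearby right-hand sides. For a smooth mapping between spaces of equal dimension it implies local invertibility, but for nonsmooth mappings this implication fails in general. We prove that it holds for the Fischer–Burmeister reformulation of every square complementarity system with continuously differentiable data over a symmetric cone. Both properties are equivalent to coherent orientation of the B-subdifferential. At a solution, the orientation condition is automatic up to one exception: BD-regularity alone yields a Lipschitzian local inverse, unless a scalar complementarity pair is biactive and has opposite gradients. The exception cannot occur for products of semidefinite cones of order at least two and second-order cones of dimension at least three. For the nonnegative orthant, we determine how these properties relate to Mordukhovich's criterion, which answers a question of Fischer, Izmailov and Jelitte. An example shows that the natural residual reformulation can be metrically regular without being locally injective.

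**KEYWORDS**
Metric regularity; Strong metric regularity; Fischer–Burmeister function; Symmetric cone; BD-regularity; Inverse function theorem; Complementarity system

**AMS CLASSIFICATION**
49J52; 49J53; 90C31; 90C33

## 1. Introduction

Following [1], a mapping $F:\mathbb R^n\to\mathbb R^n$ is called *metrically regular* at $x^*$ if there are constants $\varepsilon,c>0$ with

$$\operatorname{dist}[x,F^{-1}(y)]\le c\,\|y-F(x)\|\qquad\forall x\in x^*+\varepsilon\mathbb B,\quad\forall y\in F(x^*)+\varepsilon\mathbb B,\tag{1}$$

where $\mathbb B$ is the closed Euclidean unit ball. It is *strongly metrically regular* at $x^*$ if it maps a neighborhood of $x^*$ bijectively onto a neighborhood of $F(x^*)$, with a Lipschitzian inverse. The first property is an error bound, while the second is the conclusion of the inverse function theorem.

We compare the two properties for the complementarity system

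$$g(x)=0,\quad\alpha(x)\in K,\quad\beta(x)\in K,\quad\langle\alpha(x),\beta(x)\rangle=0.\tag{2}$$

Here $K$ is a *symmetric cone*, that is, the cone of squares of a Euclidean Jordan algebra $V$. Examples are the nonnegative orthant, second-order cones, semidefinite cones and their products. The mappings $g:\mathbb R^n\to\mathbb R^l$ and $H:=(\alpha,\beta):\mathbb R^n\to V\times V$ are continuously differentiable, and the system is *square*: $n=l+\dim V$, where $l=0$ is allowed. No monotonicity or gradient structure is assumed. By [2,3], system (2) is equivalent to $F(x)=0$ for

$$F(x):=\big(g(x),\Phi_{FB}(H(x))\big),\qquad\Phi_{FB}(a,b):=a+b-(a^2+b^2)^{1/2}.\tag{3}$$

For the orthant and $l=0$, Fischer, Izmailov and Jelitte [4] consider the set-valued mapping $\Sigma(x):=H(x)-\Phi_{FB}^{-1}(0)$, up to a sign convention. By a theorem of Dontchev and Rockafellar [5], metric regularity and strong metric regularity of $\Sigma$ are equivalent. At the end of [4, Section 5.2], it is asked whether these properties carry over to $\Phi_{FB}\circ H$ and to its version with slack variables. This question is our starting point.

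The result of [5] builds on Robinson's theorem on normal maps [6]. It was recently extended to second-order cone programs [7] and to generalized equations over $C^2$-cone reducible sets [8]; see [9] for the corresponding question for subdifferentials. These results concern canonical perturbations, which differ from perturbations of the right-hand side of (3). In fact, $F$ can be metrically regular when $\Sigma$ is not (Example 5.4).

For the mapping $F$, invertibility is usually obtained from Clarke's theorem [10], which requires all matrices in the convex hull of the B-subdifferential to be nonsingular. Relations between this hypothesis and strong regularity are studied in [11–13]. For directionally differentiable Lipschitzian mappings, Fusek [14] showed that metric regularity makes preimages isolated. Gowda [15] characterized invertibility of semismooth mappings by coherent orientation together with the requirement that the topological index be $\pm1$.

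We show that neither the convex hull nor the index condition is needed for (3).

- At every point, metric regularity, strong metric regularity and coherent orientation of $F$ are equivalent (Theorem 3.4).
- At a solution of (2), these properties hold if and only if $F$ is BD-regular and no scalar complementarity pair is biactive with opposite gradients (Theorem 4.1).

BD-regularity is the usual assumption in the local analysis of the semismooth Newton method [16]. Thus, for second-order cone and semidefinite complementarity systems without scalar blocks, this assumption is exactly the local Lipschitzian invertibility of $F$.

The difficulty is that $H$ need not meet the nondifferentiability set of $\Phi_{FB}$ transversally, so that the kinks of $F$ may fill a hypersurface. We therefore locate the kinks by their *values*, which lie in determinantal sets that do not depend on $H$. This permits a covering argument outside a set of codimension three. Arguments of this kind are classical for open mappings [17] and piecewise affine mappings [18,19], and degree theory is also the tool in [8,15].

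Section 2 contains an inverse function theorem for semismooth mappings. In Section 3, we verify its hypothesis for a class of mappings that includes (3). Section 4 removes the orientation condition at solutions. Section 5 gives consequences for perturbed systems, the answer to the question from [4], and examples.

## 2. An Inverse Function Theorem for Semismooth Mappings

In this section, $F:\mathbb R^n\to\mathbb R^n$ is an arbitrary semismooth mapping; see [20, Section 7.4] for this notion.

**Definition 2.1.** The *B-subdifferential* $\partial_BF(x)$ is the set of limits of $F'(x^k)$ along sequences $x^k\to x$ of points at which $F$ is differentiable. The mapping $F$ is *BD-regular* at $x$ if all matrices in $\partial_BF(x)$ are nonsingular. It is *coherently oriented* at $x$ if, in addition, their determinants have a common sign.

A semismooth mapping is locally Lipschitz continuous and satisfies

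$$F(x+d)=F(x)+F'(x;d)+o(\|d\|),\qquad F'(x;d)\in\{Jd\mid J\in\partial_BF(x)\},$$

see [16,20]. Suppose that $F$ is BD-regular at $x^*$, and fix a number

$$c>c_*:=\max\{\|J^{-1}\|\mid J\in\partial_BF(x^*)\}.$$

By upper semicontinuity of $\partial_BF$, there is an open ball $U$ around $x^*$ such that $\|J^{-1}\|\le c$ for all $x\in U$ and $J\in\partial_BF(x)$. Hence,

$$\|d\|\le c\,\|F'(x;d)\|\qquad\forall x\in U,\quad\forall d\in\mathbb R^n.\tag{4}$$

Every $x\in U$ is therefore isolated in $F^{-1}(F(x))$. Its *index* $\operatorname{ind}(x)$, the local Brouwer degree of $F$ at $x$, equals the degree of $F'(x;\cdot)$. In particular, $\operatorname{ind}(x)=\operatorname{sign}\det F'(x)$ at points of differentiability. We can also choose open balls $D$ around $x^*$ and $W$ around $F(x^*)$ with

$$\operatorname{cl}D\subset U,\qquad F^{-1}(F(x^*))\cap\operatorname{cl}D=\{x^*\},\qquad W\cap F(\operatorname{bd}D)=\varnothing.\tag{5}$$

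Each $y\in W$ has finitely many preimages in $D$, and their indices sum to $\operatorname{ind}(x^*)$. The same construction is possible around any other point of $U$.

The next lemma is a consequence of the Chernavskii–Väisälä theorem [21]. That theorem states that a continuous open mapping with discrete fibers from a domain in $\mathbb R^n$ into $\mathbb R^n$ has either positive index everywhere or negative index everywhere.

**Lemma 2.2.** *If a semismooth mapping $F$ satisfies* (1), *then it is coherently oriented at $x^*$, and $c_*$ does not exceed the constant in* (1).

**Proof.** By (1), $F$ is open near $x^*$. At nearby points of differentiability, (1) also shows that $F'(x)$ is invertible, with $\|F'(x)^{-1}\|$ bounded by the constant in (1). This gives BD-regularity and the bound on $c_*$. By (4), the fibers of $F$ are discrete near $x^*$. Thus the index has constant sign near $x^*$, and so does $\det F'$. □

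The theorem below gives the converse, and more, under a hypothesis on the directional derivatives. A set of negative dimension is understood to be empty.

**Theorem 2.3.** *Let $F:\mathbb R^n\to\mathbb R^n$ be semismooth, and let $Z\subset\mathbb R^n$ be a closed semialgebraic set with $\dim Z\le n-3$. Assume that for every $x$ near $x^*$ with $F(x)\notin Z$, there are linearly independent vectors $u_1,\dots,u_{n-1}$ such that $\langle u_i,F'(x;\cdot)\rangle$ is linear for $i\le n-2$ and concave for $i=n-1$. Then the following statements are equivalent:*

*(a) $F$ is metrically regular at $x^*$.*

*(b) $F$ is strongly metrically regular at $x^*$.*

*(c) $F$ is coherently oriented at $x^*$.*

*(d) $F$ is BD-regular at $x^*$, and $\det F'$ has the same sign almost everywhere near $x^*$.*

*In this case, $c_*$ is the infimum of the constants in* (1), *and also the infimum of the Lipschitz constants of the local inverse near $F(x^*)$.*

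**Proof.** The implications $(b)\Rightarrow(a)$ and $(c)\Rightarrow(d)$ are immediate, and $(a)\Rightarrow(c)$ is Lemma 2.2. Assume (d). We fix $c>c_*$ and construct a local inverse with Lipschitz constant $c$. Together with Lemma 2.2, this also proves the last assertion. After shrinking $U$ and reflecting a coordinate if necessary, the hypothesis holds on $U$, and $\det F'>0$ on $U$ outside a null set $N$.

*Step 1: $\operatorname{ind}(x)\ge1$ for all $x\in U$.* Choose balls $D_x,W_x$ for $x$ as in (5). The open set $D_x\cap F^{-1}(W_x)$ contains a point of index one, so $F(D_x)\cap W_x$ contains a ball. As $F(N)$ is a null set, this ball contains some $y\notin F(N)$. The point $y$ has at least one preimage in $D_x$, and all these preimages have index one. Their number is $\operatorname{ind}(x)$.

*Step 2: $\operatorname{ind}(x)=1$ if $x\in U$ and $F(x)\notin Z$.* For $n=1$, no index exceeds one, so let $n\ge2$. In suitable coordinates of the image space,

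$$F'(x;d)=(\Lambda d,\psi(d),\chi(d)),$$

with $\Lambda:\mathbb R^n\to\mathbb R^{n-2}$ linear and $\psi$ concave. This positively homogeneous mapping has nonzero degree, hence is onto. So $\Lambda$ is onto, and we may write $d=(d',d'')$ with $\Lambda d=d'$ and $d''\in\mathbb R^2$. By (4), the homotopy

$$\big(d',\psi(td',d''),\chi(td',d'')\big),\qquad t\in[0,1],$$

vanishes only at the origin. Thus $\operatorname{ind}(x)$ is the absolute value of the winding number of $(\psi,\chi)(0,\cdot)$ along the unit circle.

The zero set of the concave, positively homogeneous function $\psi(0,\cdot)$ is a convex cone or the boundary of one. Its intersection with the circle therefore has at most two connected components, and $\chi(0,\cdot)$ has constant sign on each of them. A loop with winding number $k$ meets the two vertical half-axes alternately at least $2|k|$ times. Hence $\operatorname{ind}(x)\le1$.

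By Steps 1 and 2, each $y\in W_x$ has exactly one preimage in $D_x$. Invariance of domain shows that $F$ is a local homeomorphism at every such $x$.

*Step 3: a right inverse on $W\setminus Z$.* Fix $y\in W\setminus Z$. The lines through $y$ and a point of $Z$ fill a semialgebraic set of dimension at most $n-2$. Thus almost every point of $W$ is joined to $y$ by a segment avoiding $Z$, and $W\setminus Z$ is connected.

Similarly, the lines that join a polygonal loop in $W\setminus Z$ to $Z$ fill a set of dimension at most $n-1$. The loop can be contracted along segments to any point of $W$ outside this set. Hence $W\setminus Z$ is simply connected.

The mapping $F:D\cap F^{-1}(W\setminus Z)\to W\setminus Z$ is proper by (5), onto by Step 1, and a local homeomorphism by Step 2. It is thus a covering, and it has a continuous right inverse $G:W\setminus Z\to D$.

*Step 4: extension across $Z$.* From (4), we obtain

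$$\limsup_{y'\to y}\frac{\|G(y')-G(y)\|}{\|y'-y\|}\le c\qquad\forall y\in W\setminus Z.$$

So $G$ has Lipschitz constant $c$ on every segment in $W\setminus Z$. By the first observation in Step 3 and continuity, it has Lipschitz constant $c$ on all of $W\setminus Z$. Hence $G$ extends to $W$ with the same constant. The extension satisfies $F(G(y))=y$, and $G(F(x^*))=x^*$ by (5). Since $G$ is continuous and injective, $G(W)$ is open by invariance of domain. Thus $F$ maps the neighborhood $G(W)$ of $x^*$ bijectively onto $W$, with inverse $G$. □

Example 5.5 below shows that the hypothesis on the directional derivatives cannot be omitted, even for piecewise linear mappings.

## 3. Fischer–Burmeister Mappings over Symmetric Cones

We now verify the hypothesis of Theorem 2.3 for (3). The product in $V$ is denoted by $\circ$, the unit by $e$, and we use $\langle u,v\rangle:=\operatorname{tr}(u\circ v)$. The model case is the space of symmetric matrices with $u\circ v=(uv+vu)/2$. The following facts can be found in [22, Chapters III and IV].

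- The operator $L(u):v\mapsto u\circ v$ is self-adjoint, and $\|L(u)\|\le\|u\|$. For an idempotent $r$, the space $V$ is the orthogonal sum of the eigenspaces $V(r,0)$, $V(r,\frac12)$, $V(r,1)$ of $L(r)$. The first and the last are subalgebras, and their product is zero.
- Every $u$ has a spectral decomposition $u=\sum_i\lambda_ie_i$ in a Jordan frame of primitive idempotents, with $\|e_i\|=1$. Then $V$ is the orthogonal sum of the Peirce spaces $V_{ij}$, $i\le j$, and $L(u)$ acts on $V_{ij}$ as $(\lambda_i+\lambda_j)/2$. We call the sum of the $e_i$ with $\lambda_i=0$ the *kernel idempotent* of $u$.
- $V$ is an orthogonal sum of simple ideals $V^\nu$. In a simple algebra, all $V_{ij}$ are nonzero, and a connected group of automorphisms acts transitively on the ordered Jordan frames.

We identify $\mathbb R^l\times V$ with $\mathbb R^n$, and $V$ with $\{0\}\times V$. For fixed real numbers $\tau_1,\dots,\tau_k$ and $\sigma=(\sigma_1,\dots,\sigma_k)\in V^k$, put

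$$w(\sigma):=(\sigma_1^2+\dots+\sigma_k^2)^{1/2},\qquad\Psi(\sigma):=\sum_{j=1}^k\tau_j\sigma_j-w(\sigma).\tag{6}$$

In this section, $F:=(g,\Psi\circ H)$, where $g:\mathbb R^n\to\mathbb R^l$ and $H:\mathbb R^n\to V^k$ are continuously differentiable and $n=l+\dim V$. The choice $k=2$, $\tau_1=\tau_2=1$ gives (3).

The first lemma is well known for $\Phi_{FB}$ on semidefinite and second-order cones [23]. We include a proof for the present setting.

**Lemma 3.1.** *The mapping $w$ is Lipschitz continuous and semialgebraic, and it is smooth wherever its value is invertible. In particular, $F$ is semismooth.*

**Proof.** Squaring is a bijection of $\operatorname{int}K$ with invertible derivative $2L(\cdot)$, so the square root is smooth there. For $\varepsilon>0$, the derivative of $v:=(\sum_j\sigma_j^2+\varepsilon e)^{1/2}$ with respect to $\sigma_j$ is $L(v)^{-1}L(\sigma_j)$.

Write $v=\sum_i\lambda_ie_i$, and take $u\in V_{im}$. Put $r:=e_i+e_m$ if $i\ne m$, and $r:=e_i$ otherwise, so that $u\in V(r,1)$. If $a$ is the component of $\sigma_j$ orthogonal to $V(r,0)$, then $\sigma_j\circ u=a\circ u$, and

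$$\|a\|^2\le2\langle L(r)\sigma_j,\sigma_j\rangle=2\langle r,\sigma_j^2\rangle\le2\langle r,v^2\rangle\le2(\lambda_i+\lambda_m)^2.$$

Thus $\|L(\sigma_j)L(v)^{-1}u\|\le2\sqrt2\,\|u\|$. The derivative is therefore bounded independently of $\sigma$ and $\varepsilon$, and $\varepsilon\searrow0$ gives Lipschitz continuity of $w$.

The graph of $w$ is described by $v\in K$ and $v^2=\sum_j\sigma_j^2$, so it is semialgebraic. Locally Lipschitzian semialgebraic mappings are semismooth [24], and semismoothness is preserved under composition [20]. □

Next, we estimate the size of the sets

$$\Delta_j:=\{z\in V\mid r\circ z=0\text{ for some idempotent }r\text{ with }\dim V(r,1)\ge j\}.$$

Note that $\Delta_1$ consists of the noninvertible elements. Moreover, $z\in\Delta_1\setminus\Delta_2$ if and only if $0$ is a simple eigenvalue of $z$.

**Lemma 3.2.** *The set $\Delta_j$ is closed and semialgebraic, and $\dim\Delta_j\le\dim V-j$.*

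**Proof.** The idempotents form a compact algebraic set, on which the dimensions of the eigenspaces of $L(r)$ are locally constant. Hence $\Delta_j$ is closed and semialgebraic.

If $r$ and $r+h$ are idempotents, then $(2L(r)-I)h+h^2=0$. The operator $2L(r)-I$ is invertible on $V(r,0)\oplus V(r,1)$. By the implicit function theorem, the idempotents near $r$ lie in a manifold of dimension $\dim V(r,\frac12)$. Therefore, the pairs $(r',z)$ with an idempotent $r'$ near $r$ and $z\in V(r',0)$ form a set of dimension at most

$$\dim V(r,\tfrac12)+\dim V(r,0)=\dim V-\dim V(r,1).$$

Projecting onto $z$ proves the claim. □

The following lemma shows that kinks of $F$ have singular values, and it gives a normal form for the mildest kinks.

**Lemma 3.3.** *Let $x\in\mathbb R^n$, $\sigma:=H(x)$, and let $r$ be the kernel idempotent of $w(\sigma)$.*

*(a) We have $r\circ\sigma_j=0$ for all $j$, and $r\circ\Psi(\sigma)=0$. Furthermore,*

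$$\langle r,w'(\sigma;\delta)^2\rangle=\sum_j\langle r,\delta_j^2\rangle\qquad\forall\delta\in V^k.\tag{7}$$

*(b) If $\dim V(r,1)\le2$, then $r$ is a sum of at most two primitive idempotents $r_i$ from different simple ideals. Near $x$,*

$$F=F_0-\sum_i\|y_i\|\,\pi_i,\tag{8}$$

*with continuously differentiable mappings $F_0$, $\pi_i$ and $y_i=(y_{i1},\dots,y_{ik})$. They satisfy $\pi_i(x)=r_i$, $y_i(x)=0$ and, for all $d\in\mathbb R^n$,*

$$\langle r_i,y_{ij}'(x)d\rangle=\langle r_i,H_j'(x)d\rangle,\qquad\langle r_i,F_0'(x)d\rangle=\sum_j\tau_j\langle r_i,H_j'(x)d\rangle.\tag{9}$$

**Proof.** (a) Since $L(r)$ has its spectrum in $[0,1]$,

$$\|r\circ\sigma_j\|^2\le\langle r,\sigma_j^2\rangle\le\langle r,w(\sigma)^2\rangle=0.$$

Together with $r\circ w(\sigma)=0$, this proves the first two claims. Now write $w(\sigma+t\delta)=w(\sigma)+t\omega_t$, square this identity, and take the inner product with $r$. All terms containing $w(\sigma)$ or some $\sigma_j$ vanish. This leaves $\langle r,\omega_t^2\rangle=\sum_j\langle r,\delta_j^2\rangle$, and $t\searrow0$ gives (7).

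(b) If $r$ had rank at least two in a simple ideal, then $V(r,1)$ would contain three nonzero Peirce spaces. This proves the first claim.

The mapping $\Psi$ acts on each ideal separately, and it is smooth near $\sigma$ on the ideals that contain no $r_i$. So consider the ideal containing $r_i$. There, $q:=\sum_j\sigma_j^2$ has the simple eigenvalue $0$. For arguments near $\sigma$, let $\lambda$ be the smallest eigenvalue of $q$, and $\pi$ the associated primitive idempotent. Cauchy's integral formula for the resolvent of $q$ shows that $\pi$ is smooth. Then

$$w=\tilde w+\sqrt\lambda\,\pi,\qquad\tilde w:=(q+\pi)^{1/2}-\sqrt{1+\lambda}\,\pi,$$

where $\tilde w$ is smooth and $\langle\pi,\tilde w\rangle=0$. Moreover,

$$\lambda=\langle\pi,q\rangle=\sum_j\|Y_j\|^2,\qquad Y_j:=L(\pi)^{1/2}\sigma_j.$$

The $Y_j$ are smooth, because $L(\pi)^{1/2}$ is a fixed polynomial in $L(\pi)$. Composition with $H$ gives (8).

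Differentiating $\pi^2=\pi$ shows that the derivative of $\pi$ at $\sigma$ takes values in $V(r_i,\frac12)$. These values are orthogonal to $\sigma_j$ and to $\tilde w(\sigma)=w(\sigma)$, which lie in $V(r_i,0)$. Now (9) follows by differentiating the identities $\langle\pi,Y_j\rangle=\langle\pi,\sigma_j\rangle$ and $\langle\pi,\tilde w\rangle=0$. □

We can now prove the first main result.

**Theorem 3.4.** *Let $F=(g,\Psi\circ H)$, with $\Psi$ as in* (6), *continuously differentiable $g$ and $H$, and $n=l+\dim V$. Then, at every $x^*\in\mathbb R^n$, statements (a)–(d) of Theorem 2.3 are equivalent. In particular, $F$ is metrically regular at $x^*$ if and only if it is strongly metrically regular there. In that case, the Lipschitz modulus of its local inverse at $F(x^*)$ is*

$$\max\{\|J^{-1}\|\mid J\in\partial_BF(x^*)\}.$$

**Proof.** By Lemma 3.2, the set $Z:=\mathbb R^l\times\Delta_3$ is closed and semialgebraic, with $\dim Z\le n-3$. If $F(x)\notin Z$, then Lemma 3.3 (a) gives $\dim V(r,1)\le2$. By (8),

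$$F'(x;d)=F_0'(x)d-\sum_i\|y_i'(x)d\|\,r_i,$$

with at most two terms in the sum. The components of $F'(x;\cdot)$ orthogonal to the $r_i$ are linear, and those along the $r_i$ are concave. So Theorem 2.3 applies. □

The theorem also covers the Kanzow–Kleinmichel functions [25],

$$a+b-\big((a-b)^2+\theta\,a\circ b\big)^{1/2},\qquad0<\theta<4,$$

because the radicand equals $\frac\theta4(a+b)^2+(1-\frac\theta4)(a-b)^2$. Weighted and smoothed versions of $\Phi_{FB}$ are obtained by adding a third square with $\tau_3=0$. The limiting value $\theta=0$ gives twice the natural residual, for which the conclusion fails (Example 5.5).

## 4. BD-Regular Solutions

From now on, $F$ is the mapping (3). We show that at a solution, BD-regularity essentially implies coherent orientation.

Superscripts $\nu$ denote components in the simple ideal $V^\nu$. If $\dim V^\nu=1$, we call $(\alpha^\nu,\beta^\nu)$ a *scalar pair*. Such a pair is *opposed* at $x^*$ if

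$$\alpha^\nu(x^*)=\beta^\nu(x^*)=0\quad\text{and}\quad\nabla\alpha^\nu(x^*)=-\rho\,\nabla\beta^\nu(x^*)\quad\text{for some }\rho>0.$$

**Theorem 4.1.** *Let $x^*$ be a solution of the square system* (2) *with continuously differentiable data. Then the following statements are equivalent:*

*(a) $F$ is strongly metrically regular at $x^*$.*

*(b) $F$ is BD-regular at $x^*$, and no scalar pair is opposed at $x^*$.*

*In particular, if $V$ has no one-dimensional simple ideal, then BD-regularity, metric regularity and strong metric regularity of $F$ at $x^*$ are equivalent.*

To prepare the proof, suppose that $F$ is BD-regular at $x^*$, and take $c,U,D,W$ as in (4) and (5). We call $y=(y_0,z)\in\mathbb R^l\times V$ a *regular point* if $z\notin\Delta_1$, and a *wall point* if $z\in\Delta_1\setminus\Delta_2$. The kernel idempotent of a wall point is that of $z$, and it is primitive.

By Lemmas 3.1 and 3.3 (a), $F$ is a local diffeomorphism at every $x\in U$ whose value is a regular point. The next lemma describes what happens over wall points.

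**Lemma 4.2.** *Let $x\in U$, and let $F(x)$ be a wall point with kernel idempotent $r$. Then $F$ is a local homeomorphism at $x$, or else $x$ has all of the following properties, in which case we call it a* fold*:*

*(a) There are arbitrarily small neighborhoods of $x$ that, for all small $t>0$, contain a preimage of $F(x)-tr$ but none of $F(x)+tr$.*

*(b) $r\circ\alpha(x)=r\circ\beta(x)=0$, and the vectors $\alpha'(x)^*r$ and $\beta'(x)^*r$ are linearly dependent.*

*(c) There is a unit vector $d$ such that $a:=\alpha'(x)d$ and $b:=\beta'(x)d$ satisfy*

$$\langle r,a\circ b\rangle<0,\qquad\langle r,a^2+b^2\rangle\ge(2c)^{-2}.$$

**Proof.** By Lemma 3.3 (a), the kernel idempotent of $w(H(x))$ is either $0$ or $r$. In the first case, $F$ is a local diffeomorphism at $x$. So assume the second case. Then $r\circ\alpha(x)=r\circ\beta(x)=0$, and (8) has a single term $\|y_1\|\pi_1$.

Put $T:=F_0'(x)$ and $Y:=y_1'(x)$. The Lipschitzian factors of $\|y_1\|(\pi_1-r)$ both vanish at $x$. Hence $F+\|y_1\|r$ is strictly differentiable at $x$ with derivative $T$. Every element of $\operatorname{conv}\partial_BF(x)$ therefore has the form

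$$J_v:h\mapsto Th-\langle v,Yh\rangle r,\qquad\|v\|\le1.$$

Let $P$ be the orthogonal projection onto $r^\perp$. Since some $J_v$ is nonsingular, $\ker PT$ is spanned by a unit vector $d$. Define $a,b$ as in (c), and put

$$\gamma:=\langle r,Td\rangle=\langle r,a+b\rangle,\qquad\eta:=\|Yd\|,$$

where we used (9). The matrix $J_v$ is singular exactly when $\langle v,Yd\rangle=\gamma$. Moreover,

$$F'(x;\pm d)=(\pm\gamma-\eta)\,r,\tag{10}$$

so (4) gives $|\gamma|\ne\eta$. If $|\gamma|>\eta$, then all $J_v$ are nonsingular, and $F$ is a local homeomorphism at $x$ by Clarke's theorem [10]. From now on, let $|\gamma|<\eta$.

(a) The mapping $x'\mapsto(PF(x'),\langle d,x'-x\rangle)$ is strictly differentiable at $x$, with an invertible derivative. Hence the solutions of $PF(x')=PF(x)$ near $x$ form a continuous curve $x(s)=x+sd+o(s)$. Along this curve,

$$\langle r,F(x(s))\rangle=\gamma s-\eta|s|+o(s),$$

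which is zero for $s=0$ and negative for small $s\ne0$. This proves (a).

(b) Suppose that $\operatorname{rank}Y\ge2$. The unit sphere of $\operatorname{im}Y$ is then connected, so it contains some $v=Yh$ with $\langle v,Yd\rangle=\gamma$. For small $t>0$, we have $y_1(x+th)=tv+o(t)\ne0$. By (8), $F$ is differentiable at $x+th$, and $F'(x+th)\to J_v$ as $t\searrow0$. This puts a singular matrix in $\partial_BF(x)$, contrary to the choice of $U$.

Thus $\operatorname{rank}Y\le1$. By (9), the linear forms $\langle r,\alpha'(x)\,\cdot\,\rangle$ and $\langle r,\beta'(x)\,\cdot\,\rangle$ both factor through $Y$, so they are linearly dependent.

(c) By (10), the element $\omega:=w'(H(x);(a,b))$ equals $a+b-(\gamma-\eta)r$. Inserting this in (7) gives

$$2\langle r,a\circ b\rangle=2\gamma(\gamma-\eta)-(\gamma-\eta)^2=\gamma^2-\eta^2<0.$$

Also, $\eta=\langle r,\omega\rangle$, and hence $\eta^2\le\langle r,\omega^2\rangle=\langle r,a^2+b^2\rangle$. Finally, (4) and (10) yield $1/c\le|\gamma-\eta|\le2\eta$. □

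All folds point in the same direction: they create preimages only on the side where the vanishing eigenvalue becomes negative. Their contributions to the number of preimages therefore cannot cancel, and the following proof rests on this fact.

**Proof of Theorem 4.1.** $(a)\Rightarrow(b)$: BD-regularity follows from Lemma 2.2. If a scalar pair were opposed, the corresponding component of $F'(x^*;d)$ would be

$$(1-\rho)t-\sqrt{1+\rho^2}\,|t|\le0,\qquad t:=\langle\nabla\beta^\nu(x^*),d\rangle.$$

Then $F'(x^*;\cdot)$ would not be onto, which contradicts (1).

$(b)\Rightarrow(a)$: The ball $W$ is centered at $F(x^*)=0$. In Steps 1–3, we show that $D\cap F^{-1}(W)$ contains no fold.

*Step 1: one fold forces a fold over every wall point of the same type.* The *type* of $y=(y_0,z)$ is the list of the numbers of positive and of negative eigenvalues of $z$ in each simple ideal. The regular points in $W$ of a given type form a connected set, since connected groups of automorphisms act transitively on the Jordan frames of the ideals. Over this set, $F|_D$ is a proper local homeomorphism. The number $\#(y)$ of preimages in $D$ of a regular point $y\in W$ thus depends only on its type.

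Let $y\in W$ be a wall point with kernel idempotent $r$. For small $t>0$, the points $y\pm tr$ are regular, and their types depend only on the type of $y$. By (5) and compactness, their preimages in $D$ lie close to the finitely many preimages of $y$.

Now apply Lemma 4.2. A preimage of $y$ at which $F$ is a local homeomorphism contributes exactly one point to each of $\#(y\pm tr)$. A fold contributes at least one point to $\#(y-tr)$ and none to $\#(y+tr)$. Consequently, $y$ has a fold among its preimages in $D$ if and only if

$$\#(y-tr)>\#(y+tr).$$

This condition depends only on the type of $y$.

*Step 2: a fold forces proportional derivatives.* Suppose that some wall point $\bar y\in W$ has a fold in $D$ as a preimage, and let $V^\nu$ contain the kernel idempotent of $\bar y$. Let $A,B:\mathbb R^n\to V^\nu$ be the derivatives of $\alpha^\nu,\beta^\nu$ at $x^*$.

Take any primitive idempotent $r\in V^\nu$. There is a wall point $y$ of the same type as $\bar y$ with kernel idempotent $r$. By Step 1, for all small $t>0$ there is a fold $x_t\in D$ with $F(x_t)=ty$. By (5), $x_t\to x^*$ as $t\searrow0$. Passing to the limit in Lemma 4.2 (b) and (c), we find that $r\circ\alpha(x^*)=r\circ\beta(x^*)=0$, that $A^*r$ and $B^*r$ are linearly dependent, and that some $d$ satisfies

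$$\langle r,Ad\circ Bd\rangle\le0<\langle r,(Ad)^2+(Bd)^2\rangle.\tag{11}$$

As $r$ is arbitrary, $\alpha^\nu(x^*)=\beta^\nu(x^*)=0$.

Put $m:=\dim V^\nu$. Since $\Phi_{FB}$ is Lipschitz continuous, the $V^\nu$-component of any $J\in\partial_BF(x^*)$ vanishes on $\ker A\cap\ker B$. As $J$ is nonsingular, it follows that

$$\dim(\operatorname{im}A^*+\operatorname{im}B^*)\ge m.$$

Choose a basis $r_1,\dots,r_m$ of $V^\nu$ consisting of primitive idempotents. Write

$$A^*r_i=\kappa_iv_i,\qquad B^*r_i=\mu_iv_i,\qquad\kappa_i^2+\mu_i^2=1.$$

The vectors $v_1,\dots,v_m$ span $\operatorname{im}A^*+\operatorname{im}B^*$, so they are linearly independent.

Group the $r_i$ according to the line spanned by $(\kappa_i,\mu_i)$. The spans of these groups decompose $V^\nu$ into a direct sum. By independence of the $v_i$, any $u$ for which $A^*u$ and $B^*u$ are linearly dependent lies in a single summand. This applies to every primitive idempotent of $V^\nu$. These idempotents form a connected set that avoids $0$ and spans $V^\nu$, so there is only one summand. Therefore,

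$$A=\kappa C,\qquad B=\mu C,\qquad\kappa^2+\mu^2=1,$$

with a surjective linear mapping $C:\mathbb R^n\to V^\nu$. From (11), we get $\kappa\mu\le0$.

*Step 3: proportional derivatives force a singular matrix.* For invertible $u\in V^\nu$, put $|u|:=(u^2)^{1/2}$ and

$$T_u:=(\kappa+\mu)I-L(|u|)^{-1}L(u).$$

We claim that $T_u$ is singular for some such $u$.

If $\kappa\mu=0$, then $\kappa+\mu=\pm1$, and $u=(\kappa+\mu)e^\nu$ gives $T_u=0$.

If $\kappa\mu<0$, then $|\kappa+\mu|<1$. Moreover, $V^\nu$ has rank at least two, since otherwise $(\alpha^\nu,\beta^\nu)$ would be an opposed scalar pair. Choose an invertible $u$ whose first two eigenvalues are $\lambda_{1,2}=\kappa+\mu\pm1$. On the nonzero Peirce space $V_{12}$, the operator $T_u$ acts as

$$\kappa+\mu-\frac{\lambda_1+\lambda_2}{|\lambda_1|+|\lambda_2|}=0.$$

This proves the claim.

On $V^\nu\times V^\nu$, the mapping $\Phi_{FB}$ is positively homogeneous and smooth near $(\kappa u,\mu u)$. Its derivative at this point sends $(\kappa v,\mu v)$ to $T_uv$. Take $h$ with $Ch=u$, and choose points $x^j=x^*+t_jh^j$ of differentiability of $F$ with $t_j\searrow0$ and $h^j\to h$. Then

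$$t_j^{-1}\big(\alpha^\nu(x^j),\beta^\nu(x^j)\big)\to(\kappa u,\mu u).$$

So the $V^\nu$-component of $F'(x^j)$ converges to $T_uC$, which is not onto. Every accumulation point of $F'(x^j)$ is thus a singular element of $\partial_BF(x^*)$. This contradiction shows that there is no fold in $D\cap F^{-1}(W)$.

*Step 4: orientation.* Let $U_0\subset D\cap F^{-1}(W)$ be an open ball around $x^*$, and put

$$S:=U_0\cap F^{-1}(\mathbb R^l\times\Delta_2).$$

By the preceding steps and Lemma 4.2, $F$ is a local homeomorphism at every point of $U_0\setminus S$.

By (4), for each $x\in U_0$ there is $j\in\mathbb N$ such that $\|x'-x\|\le2c\|F(x')-F(x)\|$ whenever $\|x'-x\|\le1/j$. Split the set of points with a given $j$ into pieces of diameter at most $1/j$. This covers $U_0$ by countably many sets on which $F$ has a Lipschitzian inverse. By Lemma 3.2, the relatively closed set $S$ therefore has zero $(n-1)$-dimensional Hausdorff measure. In particular, $S$ is a Lebesgue null set, and $U_0\setminus S$ is connected.

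The index of a local homeomorphism is locally constant, so it is constant on $U_0\setminus S$. Thus $\det F'$ has the same sign almost everywhere on $U_0$. This is statement (d) of Theorem 2.3, and Theorem 3.4 gives (a). The last assertion of the theorem now follows from Theorem 3.4 as well. □

Unlike Theorem 3.4, this result needs $x^*$ to be a solution.

**Example 4.3.** Let $V$ be the algebra of symmetric $2\times2$ matrices, $l=0$, and $\alpha(x)=-\beta(x)=x$. Then $F(x)=-\sqrt2\,|x|$, and there are no scalar pairs. At $x=\operatorname{diag}(1,0)$, every element of $\partial_BF(x)$ has its eigenvalues in $\{\pm\sqrt2\}$, so $F$ is BD-regular. However, $F$ takes values in $-K$, and $F(x)$ is a boundary point of this cone. Hence $F$ is not metrically regular at $x$. □

## 5. Some Applications

We first draw consequences for perturbations of (2) over an arbitrary symmetric cone. Then we return to the question from [4].

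### 5.1. *Perturbed Complementarity Systems over Symmetric Cones*

Under the conditions of Theorem 4.1, a solution survives all small continuous perturbations of the data.

**Corollary 5.1.** *Let a solution $x^*$ of* (2) *satisfy Theorem 4.1 (b), and let $\varepsilon>0$. Then there are $\delta_0,c_0>0$ with the following property. If continuous data $(\tilde g,\tilde H)$ differ from $(g,H)$ by at most $\delta\le\delta_0$ on $x^*+\varepsilon\mathbb B$, then the perturbed system has a solution in $x^*+c_0\delta\mathbb B$.*

**Proof.** Let $G$ be the local inverse of $F$, and define $\tilde F$ by (3) with the perturbed data. By Lemma 3.1, $\|F-\tilde F\|=O(\delta)$ uniformly on $x^*+\varepsilon\mathbb B$. For suitable $c_0$ and $\delta_0$, the continuous mapping $x\mapsto G(F(x)-\tilde F(x))$ thus sends $x^*+c_0\delta\mathbb B$ into itself. It has a fixed point by Brouwer's theorem, and this point is a zero of $\tilde F$. □

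Next, consider the mapping with slack variables from [4], augmented by $g$:

$$\Upsilon(x,\sigma):=\big(g(x),\,H(x)-\sigma,\,\Phi_{FB}(\sigma)\big).$$

For this mapping, opposed pairs cannot occur.

**Corollary 5.2.** *For a solution $x^*$ of* (2), *the following statements are equivalent:*

*(a) $\Upsilon$ is metrically regular at $(x^*,H(x^*))$.*

*(b) $\Upsilon$ is strongly metrically regular at $(x^*,H(x^*))$.*

*(c) The mapping $d\mapsto(g'(x^*)d,\,JH'(x^*)d)$ is nonsingular for every $J\in\partial_B\Phi_{FB}(H(x^*))$.*

*They imply that $F$ is strongly metrically regular at $x^*$. They also imply that, for all small $(p_0,p)$, the system*

$$g(x)=p_0,\qquad H(x)-p\in\Phi_{FB}^{-1}(0)$$

*has a unique solution near $x^*$, which is a Lipschitzian function of $(p_0,p)$.*

**Proof.** The mapping $\Upsilon$ has the form (3) in the variables $(x,\sigma)$. Its complementarity pairs are coordinates of $\sigma$, so none of them is opposed. Eliminating $\sigma$ shows that (c) is BD-regularity of $\Upsilon$. The equivalences now follow from Theorems 3.4 and 4.1. The remaining assertions follow by restricting the local inverse of $\Upsilon$ to right-hand sides whose second, respectively third, component is zero. □

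### 5.2. *Complementarity Systems over the Orthant*

Let $K=\mathbb R^n_+$ and $l=0$, and recall that $\Sigma(x)=H(x)-\Phi_{FB}^{-1}(0)$. Metric regularity of $\Sigma$ at $x^*$ for $0$ means that

$$\operatorname{dist}[x,\Sigma^{-1}(p)]\le c\operatorname{dist}[p,\Sigma(x)]$$

holds for some $c>0$ and all $(x,p)$ near $(x^*,0)$. It is characterized by Mordukhovich's criterion, see [4, Section 5]. Strong metric regularity of $\Sigma$ means that $\Sigma^{-1}$ has a single-valued Lipschitzian localization there.

The next theorem answers the question from [4]. In it, $(a)\Leftrightarrow(b)$ is due to [5], and the multilinearity argument is the standard one for Fischer–Burmeister matrices, cf. [11].

**Theorem 5.3.** *Let $K=\mathbb R^n_+$, $l=0$, and let $x^*$ solve* (2). *Consider the following statements:*

*(a) $\Sigma$ is metrically regular at $x^*$ for $0$.*

*(b) $\Sigma$ is strongly metrically regular at $x^*$ for $0$.*

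*(c) $\Upsilon$ is metrically regular at $(x^*,H(x^*))$.*

*(d) $\Upsilon$ is strongly metrically regular at $(x^*,H(x^*))$.*

*(e) $\Phi_{FB}\circ H$ is metrically regular at $x^*$.*

*(f) $\Phi_{FB}\circ H$ is strongly metrically regular at $x^*$.*

*Then $(a)\Leftrightarrow(b)\Leftrightarrow(c)\Leftrightarrow(d)\Rightarrow(e)\Leftrightarrow(f)$. In general, (f) does not imply (a).*

**Proof.** Corollary 5.2 gives $(c)\Leftrightarrow(d)$, $(d)\Rightarrow(b)$ and $(d)\Rightarrow(f)$. Theorem 3.4 gives $(e)\Leftrightarrow(f)$, and $(b)\Rightarrow(a)$ is immediate.

Assume (a). With the minimum taken componentwise, $\min\{a,b\}=z$ holds if and only if $(a-z,b-z)\in\Phi_{FB}^{-1}(0)$. Hence the semismooth mapping

$$(x,p_1,p_2)\mapsto\big(\min\{\alpha(x)-p_1,\beta(x)-p_2\},\,p_1,\,p_2\big)$$

is metrically regular at $(x^*,0,0)$. By Lemma 2.2, it is coherently oriented there.

Consider the matrices whose $i$th row is $\beta_i'(x^*)$ if $\alpha_i(x^*)>0$, is $\alpha_i'(x^*)$ if $\beta_i(x^*)>0$, and is either of the two otherwise. Each such selection is realized by arbitrarily small $(p_1,p_2)$. So all these matrices have nonzero determinants of a common sign.

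For $J\in\partial_B\Phi_{FB}(H(x^*))$, each row of $JH'(x^*)$ is a nonnegative combination of the admissible rows, with coefficients that are not all zero. Multilinearity of the determinant gives Corollary 5.2 (c), and hence (d). The last assertion is shown by the following example. □

**Example 5.4.** Let $n=2$, $\alpha(x):=x$, $\beta(x):=(x_1+x_2,\,x_1+x_2)$, and $x^*:=0$. The mapping $F$ is positively homogeneous and smooth away from the origin. For $x\ne0$, put

$$a_i:=1-\frac{x_i}{\sqrt{x_i^2+(x_1+x_2)^2}},\qquad b_i:=1-\frac{x_1+x_2}{\sqrt{x_i^2+(x_1+x_2)^2}}.$$

Then $a_i,b_i\ge0$, $a_i+b_i>0$, and $\det F'(x)=a_1a_2+a_1b_2+b_1a_2$. This determinant vanishes only if $a_1=a_2=0$, which would require $x_1,x_2>0$ and $x_1+x_2=0$. By homogeneity and compactness of the unit circle, $F$ is coherently oriented at $0$, hence strongly metrically regular.

On the other hand, replacing $\beta$ by $\beta-(t,t)$ with $t>0$ produces the segment of solutions $\{x\ge0\mid x_1+x_2=t\}$. So Theorem 5.3 (b) fails, and with it (a). A systematic comparison of related regularity conditions can be found in [12]. □

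Finally, we show that the equivalence $(e)\Leftrightarrow(f)$ depends on the choice of the complementarity function.

**Example 5.5.** Let $n=3$, and consider the natural residual $R(x):=\min\{x,Mx\}$ with

$$M:=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}.$$

Since $M^2=I$, we have $R(Mx)=R(x)$. Thus $R$ is not injective on any neighborhood of the solution $0$.

The components of $x-Mx$ sum to zero. On each open cone on which they have fixed nonzero signs, the minimum therefore selects exactly one or exactly two rows of $M$. All principal minors of $M$ of orders one and two equal $-1/3$. Hence $R$ is coherently oriented at every point.

Step 1 in the proof of Theorem 2.3 does not use the set $Z$, and it shows that every $R'(x;\cdot)$ has nonzero degree. Together with (4), this gives a constant $c$ such that, for all $x$ near $0$ and all $v$, the equation $R'(x;d)=v$ has a solution with $\|d\|\le c\|v\|$. By the graphical derivative criterion [1, Section 4B], this property implies that $R$ is metrically regular at $0$. □

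The natural residual and the Fischer–Burmeister residual are equivalent in norm [20], so they provide the same error bounds for the solution set. Example 5.5 shows that they differ once the right-hand side varies.

Two questions are not settled here. We do not know whether metric regularity of $F$ forces all matrices in Clarke's generalized Jacobian to be nonsingular. We also make no claim that $(a)\Rightarrow(c)$ in Theorem 5.3 extends to nonpolyhedral cones.
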